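# Sharp Bounds on Market Inefficiency with Margin Limits and Realistic Short Positions

Claude

*Autonomous unpublished manuscript*

This paper determines how inefficient the market portfolio can be when single-period mean-variance investors share the same beliefs but face convex constraints on short sales and borrowing. Suppose every investor may hold a benchmark portfolio at any leverage up to $H\ge1$, borrowing at the cash rate. If the benchmark has at least the market's expected return, then the market's standard deviation is at most $(1+\sqrt\kappa)/2$ times the benchmark's. Here $\kappa$ is an explicit function of $H$ and the distribution of risk tolerance. The bound does not depend on the number of securities, their covariances, or the terms on which anyone sells short. For every finite population it is attained under suitable constraints, which may be investor-specific. Related bounds limit departures from a security market line. The results come from one inequality, which is necessary for equilibrium, and is also sufficient if investors may have additional contracts whose fees are nonnegative in total. We also find the exact worst case when all investors share one compact convex constraint set, there are no fees, log risk tolerance has a log-concave density, and risk tolerance and its reciprocal have finite means.

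*Subject classifications:* finance, portfolio: equilibrium with short sales and margin limits.

## 1. Introduction

The capital asset pricing model (CAPM) of Sharpe (1964) and Lintner (1965) has two main conclusions: the market portfolio is mean-variance efficient, and expected returns are linear in beta. This paper measures how much of each survives when investors face the limits on short sales and borrowing found in practice.

Jacobs, Levy, and Markowitz (2005) describe these limits. A short seller cannot spend the proceeds of a sale and forgoes part of the interest on them. Regulation T (Reg T) caps total exposure, and brokers and clients add rules of their own. Those authors show how to compute one investor's efficient frontier under such constraints; see Schmelzer (2026) for a recent implementation. We ask what the *market* looks like when every investor solves such a problem.

The qualitative answer has long been known. An average of constrained efficient portfolios need not be efficient, and the linear relation with beta can fail (Ross 1977, Markowitz 1987, Sharpe 1991). Views differ on how much this matters. Markowitz (1987, 2005) shows by example that the market can have nearly the largest variance among feasible portfolios with its expected return. Sharpe (1991) suggests that the departures may be small. We know of no earlier bound that says when each outcome is possible.

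The principal result of this paper is such a bound. Suppose investors agree on means and covariances. Let investor $j$ have wealth share $w_j$ and risk tolerance $\tau_j$. Suppose each may hold a portfolio $z$ at any leverage up to $H\ge1$, borrowing at the cash rate. Put $t_j=\min\{c\tau_j,H\}$, with $c$ chosen so that $\sum w_jt_j=1$, and let
$$\kappa=\Big(\sum_j w_j\tau_j\Big)\Big(\sum_j w_jt_j^2/\tau_j\Big).$$
If $z$ has at least the expected return of the market $M$, then their standard deviations satisfy
$$\sigma_M\le \frac{1+\sqrt\kappa}{2}\,\sigma_z .$$
The constraints are otherwise arbitrary convex sets and may differ among investors. In this generality the bound is the best possible for every finite population.

For example, let five equally wealthy groups have risk aversions 1, 2, 4, 8, and 16. Without borrowing, the bound allows the market to be 27.5% more volatile than a fully invested long-only portfolio with the same mean. With borrowing at the cash rate up to the Reg T limit, the figure is 1.3%.

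Three further results complete the picture:

- The inequality behind the bound is the entire testable content of the model, when the analyst knows only part of each investor's opportunities (Theorem 1).
- If all long-only portfolios can be levered up to $H$, the same $\kappa$ limits pricing errors (Theorem 4).
- In Markowitz's setting of one common constraint set, the worst case has an explicit formula for a class of distributions that includes the lognormal. Cash and two stocks suffice to approach it (Theorem 5).

Our starting point is the aggregation of Kuhn-Tucker conditions used by Sharpe (1991). Black (1972), Gârleanu and Pedersen (2011), and Frazzini and Pedersen (2014) also derive pricing relations under borrowing or margin limits. Their formulas contain an endogenous zero-beta rate or shadow prices, which our bounds eliminate. The completion of a square that produces the factor $1/4$ below is familiar from the analysis of congestion games (Correa et al. 2008). Theorem 1 is in the spirit of Brown and Matzkin (1996), and of Jarrow and Larsson (2014), who ask which price processes can be equilibria when short sales are banned. The proof of Theorem 5 borrows the demand-profile method of nonlinear pricing (Wilson 1993).

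Section 2 defines equilibrium, and Section 3 fits actual short sales into the definition. Section 4 proves the basic inequality. Section 5 bounds the inefficiency of the market and shows that the bound is attained. Section 6 treats expected returns and betas, and Section 7 treats common constraints. Section 8 gives an example, and Section 9 is a summary.

## 2. The General Equilibrium Problem

There are $n$ securities and cash. Returns in excess of the cash rate have mean vector $\mu$ and covariance matrix $C$, which may be singular. A portfolio $x\in\mathbb R^n$ lists the fractions of wealth held in the securities, with negative entries for short positions. Write
$$\langle x,y\rangle=x'Cy,\qquad \sigma_x=\|x\|=\langle x,x\rangle^{1/2},\qquad V_x=\sigma_x^2,\qquad E_x=\mu'x .$$

Until §7 there are finitely many investors. Investor $j$ has wealth share $w_j>0$, with $\sum w_j=1$, and *risk tolerance* $\tau_j>0$. Put
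$$\bar\tau=\sum_jw_j\tau_j,\qquad r_j=\tau_j/\bar\tau .$$
The investor chooses a portfolio $x$ and a *fee* $f$ from a convex set $\Omega_j\subset\mathbb R^n\times\mathbb R$ to maximize¹
$$E_x-f-\frac{V_x}{2\tau_j}. \tag{1}$$
The fee stands for any cost of carrying the position. Because (1) is concave, a feasible choice $(x_j,f_j)$ is optimal if and only if
$$g_j'(y-x_j)\le e-f_j\quad\text{for all }(y,e)\in\Omega_j,\qquad\text{where } g_j=\mu-Cx_j/\tau_j . \tag{2}$$

An *equilibrium* with *market portfolio* $M$ is a list of optimal choices such that
$$\sum_jw_jx_j=M,\qquad \sum_jw_jf_j\ge0 . \tag{3}$$
The second condition lets investors pay fees to one another or to brokers, but rules out an outside subsidy. Our bounds apply to every equilibrium, with $\mu$, $C$, and the $w_j$ evaluated at its prices.

The *alpha* of a portfolio $z$ is
$$\alpha(z)=E_z-E_M-\langle M,z-M\rangle/\bar\tau . \tag{4}$$
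If $V_M>0$ and $\beta_z=\langle M,z\rangle/V_M$, then $\alpha(z)$ is the height of $(\beta_z,E_z)$ above the line through $(1,E_M)$ with slope $V_M/\bar\tau$. Without constraints or fees, every $g_j$ is zero. Then $\mu=CM/\bar\tau$ and $\alpha$ vanishes identically, which is the CAPM.

## 3. Modeling Short Sales and Margin

In the model of Jacobs et al. (2005), a short seller of security $i$ receives a fraction $h_i\le1$ of the cash rate $r_c\ge0$ on the proceeds. Each dollar sold short therefore costs $\phi_i=(1-h_i)r_c$. Let $\phi_0\ge0$ be the excess of the borrowing rate over the cash rate. A Reg T investor then chooses from
$$\sum_i|x_i|\le H,\qquad f\ge\sum_i\phi_ix_i^-+\phi_0\Big(\sum_ix_i^+-1\Big)^+ , \tag{5}$$
with $H=2$. This set is convex. It remains so when position limits, bans on particular short sales, or other linear constraints are added.

An analyst rarely knows $\Omega_j$ in full, but often knows a part of it. A useful example is the set of long-only portfolios with leverage at most $H$, held without fee:
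$$\Lambda_H=\Big\{(x,0):x\ge0,\ \sum_ix_i\le H\Big\}.$$
For $H\ge1$, the set (5) always contains $\Lambda_1$. It contains $\Lambda_H$ if $\phi_0=0$.

## 4. Solution to the General Problem

Let $B_j\subset\mathbb R^n\times\mathbb R$ be a nonempty compact convex set of choices known to be open to investor $j$. Call $(\mu,C,M)$ *consistent* with the $B_j$ if there are convex sets $\Omega_j\supset B_j$ for which an equilibrium with market portfolio $M$ exists.

**Theorem 1.** *The triple $(\mu,C,M)$ is consistent with the $B_j$ if and only if, for every selection $(z_j,e_j)\in B_j$, the aggregate $z=\sum w_jz_j$ satisfies*
$$\alpha(z)\le\sum_jw_je_j+\frac14\sum_j\frac{w_j}{\tau_j}\,\|z_j-r_jz\|^2 . \tag{6}$$
*When (6) holds, each $\Omega_j$ can be taken to be the convex hull of $B_j$ and one more point.*

**Proof.** Take any portfolios $x_j$ with $\sum w_jx_j=M$, and define $g_j$ as in (2). Put
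$$\xi_j=x_j-r_jM,\qquad \zeta_j=z_j-r_jz .$$
Then $\sum w_j\xi_j=\sum w_j\zeta_j=0$. Substitute $x_j=r_jM+\xi_j$ and $z_j-x_j=r_j(z-M)+\zeta_j-\xi_j$. The cross terms vanish because $r_j/\tau_j$ does not depend on $j$, leaving
$$\sum_jw_j\,g_j'(z_j-x_j)=\alpha(z)-\sum_j\frac{w_j}{\tau_j}\langle\xi_j,\zeta_j-\xi_j\rangle . \tag{7}$$
Also,
$$\langle\xi_j,\zeta_j-\xi_j\rangle=\tfrac14\|\zeta_j\|^2-\|\xi_j-\tfrac12\zeta_j\|^2\le\tfrac14\|\zeta_j\|^2 . \tag{8}$$
In equilibrium, (2) and (3) show that the left side of (7) is at most $\sum w_je_j$. With (8), this gives (6).

Conversely, assume (6). Let $\Psi$ be the left side of (6) minus the right side. It is a concave quadratic function of the selection, and it attains a maximum $\Psi^*\le0$ on $\prod B_j$. Let $\zeta_j^*$ be the value of $\zeta_j$ at a maximizer, and define
$$x_j=r_jM+\tfrac12\zeta_j^* .$$
These portfolios aggregate to $M$. By (7) and (8),
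$$\sum_jw_j\big[g_j'(z_j-x_j)-e_j\big]=\Psi+\frac14\sum_j\frac{w_j}{\tau_j}\|\zeta_j-\zeta_j^*\|^2 .$$
The left side is affine in the selection, and it has the same value and gradient as $\Psi$ at the maximizer. By the first-order condition for $\Psi$, its maximum over $\prod B_j$ is therefore also $\Psi^*$. That maximization separates by investor. Thus, if
$$f_j=-\max_{(y,e)\in B_j}\big[g_j'(y-x_j)-e\big],$$
then $\sum w_jf_j=-\Psi^*\ge0$. The inequality in (2) holds on $B_j$ and at $(x_j,f_j)$, and hence on their convex hull. With this hull as $\Omega_j$, we have an equilibrium. □

Condition (6) has a simple meaning. The ideal way to share the risk of $z$ is to give $r_jz$ to investor $j$. Sharing it as $(z_j)$ instead lowers wealth-weighted utility by $\frac12\sum(w_j/\tau_j)\|\zeta_j\|^2$. So, apart from fees, *a portfolio's alpha is at most half the utility lost in any feasible way of sharing it.* The converse says that nothing more can be deduced from the $B_j$.² When the $B_j$ are polytopes, one quadratic program checks (6).

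## 5. The Inefficiency of the Market

Fix a benchmark $z$ and a carrying cost $e$. Assume that
$$(tz,te)\in\Omega_j\quad\text{for }0\le t\le H_j,\qquad\text{where }0\le H_j<\infty,\quad \sum_jw_jH_j\ge1 . \tag{9}$$
If all the $\Omega_j$ contain $\Lambda_H$ with $H\ge1$, then (9) holds for every fully invested long-only $z$, with $e=0$ and $H_j=H$. Under (5) with $\phi_0=0$, it holds for a long-short $z$ with gross exposure $G\in(0,H]$, taking $H_j=H/G$ and $e=\sum\phi_iz_i^-$. An investor who may hold cash but not the benchmark has $H_j=0$.

Define
$$t_j=\min\{c\tau_j,H_j\},\qquad \kappa=\bar\tau\sum_j\frac{w_jt_j^2}{\tau_j},\qquad \Delta=\frac{\kappa-1}{\bar\tau}, \tag{10}$$
where $c>0$ is chosen so that $\sum w_jt_j=1$. Expanding the square gives
$$\sum_j\frac{w_j}{\tau_j}(t_j-r_j)^2=\Delta . \tag{11}$$
Hence $\kappa\ge1$, with equality exactly when $r_j\le H_j$ for all $j$. If every $H_j=1$, then $\kappa$ is the ratio of the arithmetic mean to the harmonic mean of the risk aversions $1/\tau_j$.

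**Theorem 2.** *In any equilibrium in which (9) holds,*
$$\alpha(z)-e\le\Delta V_z/4 \tag{12}$$
*and*
$$E_z-e-E_M\le\frac{\kappa\sigma_z^2-(2\sigma_M-\sigma_z)^2}{4\bar\tau}. \tag{13}$$
*In particular:*

*(a) If $E_z-e\ge E_M$, then $\sigma_M\le\frac12(1+\sqrt\kappa)\,\sigma_z$.*

*(b) If $\sigma_z\le\sigma_M$, then $E_z-e-E_M\le\Delta V_M/4$.*

**Proof.** Apply (6) with $(z_j,e_j)=(t_jz,t_je)$, and use (11). This gives (12). Substituting (4) and using $\langle M,z\rangle\le\sigma_M\sigma_z$ gives (13). In case (a), (13) implies $2\sigma_M-\sigma_z\le\sqrt\kappa\,\sigma_z$. In case (b), the right side of (13) is increasing in $\sigma_z$, and it equals $\Delta V_M/4$ at $\sigma_z=\sigma_M$. □

A borrowing spread is also covered by (6). For a fully invested long-only benchmark, it adds $\phi_0\sum w_j(t_j-1)^+$ to the right sides of (12), (13), and (b).

For the rest of this section and the next, let all $H_j$ equal $H\ge1$. Put
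$$q_j=w_jt_j,\qquad u_j=r_j/t_j=\max\{1/c,\ \tau_j/H\}/\bar\tau .$$
Then
$$\sum_jq_j=1,\qquad\sum_jq_ju_j=1,\qquad\sum_jq_j/u_j=\kappa . \tag{14}$$
Let $u_-$ and $u_+$ be the smallest and largest $u_j$. Every investor with $t_j<H$ has $u_j=u_-$.

The range of risk tolerances alone yields a bound. Let $\rho=\max\{1,\tau_{\max}/(H\tau_{\min})\}$. The least tolerant investor has $t_j\le1$, so $u_+/u_-\le\rho$. Kantorovich's inequality, applied to (14), gives $\kappa\le(1+\rho)^2/(4\rho)$. The factor in (a) is therefore at most $(1+\sqrt\rho)^2/(4\sqrt\rho)$. For the market to be twice as volatile as a benchmark with the same net mean, risk tolerances must differ by a factor of more than $33H$.

When $\kappa=1$, the unconstrained CAPM with $z=M$ gives equality in (a) and (b). The next theorem gives equality for every other population.

**Theorem 3.** *Fix any finite population and any $H\ge1$ with $\kappa>1$. Fix positive numbers $\sigma_M$ and $\sigma_z$ with*
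$$2\sigma_M/(1+\sqrt\kappa)\le\sigma_z\le\sigma_M .$$
*There is an equilibrium without fees, with three securities and one factor, that has the following properties:*

*(i) Every $\Omega_j$ is a polytope containing $\Lambda_H$.*

*(ii) All $M_i$ are positive, $\sum M_i=1$, and the market has standard deviation $\sigma_M$.*

*(iii) Security 2 has standard deviation $\sigma_z$ and satisfies (13) with equality, with $e=0$.*

*If the $u_j$ take only two values, every $\Omega_j$ can be taken equal to $\Lambda_H$. In that case every $\Omega_j$ can instead be the Reg T set (5), with $\phi_0=0$ and sufficiently large short-sale costs.*

The two endpoints for $\sigma_z$ give equality in (a) and (b). The $u_j$ take two values when there are two types of investor, and also when only the most tolerant type has $t_j=H$.

**Proof.** Put $d=\sigma_M-\sigma_z/2$, and define
$$s_j=\frac{\sigma_z}{2}+u_jd,\qquad p_j=\frac{s_j}{\bar\tau u_j}.$$
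As functions of $u_j$, $s_j$ is strictly increasing and $p_j$ is strictly decreasing. Let $p_-<p_+$ be the extreme values of $p_j$. Because $\kappa>1$, (14) gives $u_-<1/\kappa$ and $u_+>1$. Since $1/\sqrt\kappa\le\sigma_z/(2d)\le1$, it follows that $\min s_j<\sigma_z<\max s_j$.

Let the factor have unit variance, and let there be no idiosyncratic risk.³ Then $C=\ell\ell'$, where $\ell$ is the vector of loadings. Choose
$$0<\ell_1<\min s_j,\qquad \ell_2=\sigma_z,\qquad \ell_3>\max s_j,$$
$$\mu_1=p_+\ell_1,\qquad\mu_2=p_+\sigma_z,\qquad\mu_3=\mu_2+p_-(\ell_3-\sigma_z).$$
Put $\theta_j=(p_j-p_-)/(p_+-p_-)$. Investor $j$ holds $x_j=t_jy_j$, where
$$y_{j1}=\theta_j\frac{\sigma_z-s_j}{\sigma_z-\ell_1},\qquad y_{j3}=(1-\theta_j)\frac{s_j-\sigma_z}{\ell_3-\sigma_z},\qquad y_{j2}=1-y_{j1}-y_{j3}.$$
Let $\Omega_j$ be the convex hull of $\Lambda_H$ and $(x_j,0)$.

We first check optimality. We have $\ell'y_j=s_j$, so $g_j=\mu-p_j\ell$. Its components are $\gamma_j-\eta_{ji}$, where
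$$\gamma_j=(p_+-p_j)\sigma_z,$$
$$\eta_{j1}=(p_+-p_j)(\sigma_z-\ell_1),\qquad\eta_{j2}=0,\qquad\eta_{j3}=(p_j-p_-)(\ell_3-\sigma_z).$$
All these numbers are nonnegative, and direct substitution gives $\sum_i\eta_{ji}y_{ji}=0$. Also, $\gamma_j=0$ whenever $t_j<H$. Hence $g_j'x_j=t_j\gamma_j=H\gamma_j$, whereas $g_j'y\le H\gamma_j$ on $\Lambda_H$. This proves (2).

The market is $M=\sum q_jy_j$. By (14), its weights sum to one and its loading is $\sum q_js_j=\sigma_M$. Since $\mu'y_j=\gamma_j+p_js_j$ and $\mu_2=\gamma_j+p_j\sigma_z$,
$$E_M-\mu_2=\sum_jq_jp_j(s_j-\sigma_z)=\frac1{\bar\tau}\sum_jq_j\Big(u_jd^2-\frac{\sigma_z^2}{4u_j}\Big)=\frac{4d^2-\kappa\sigma_z^2}{4\bar\tau}.$$
This is equality in (13). It also shows that $\mu_2\ge E_M$, with strict inequality if $\sigma_z=\sigma_M$.

Next we check that supplies are positive. From the definition of $y_j$,
$$(p_+-p_-)(\sigma_z-\ell_1)M_1=\mu_2-E_M+p_-(\sigma_M-\sigma_z)>0,$$
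$$(p_+-p_-)(\ell_3-\sigma_z)M_3=\mu_2-E_M+p_+(\sigma_M-\sigma_z)>0 .$$
Each $y_{j1}$ is less than one, so $M_1<1$. As $\ell_3$ grows, $M_1$ is unchanged and $M_3$ tends to zero. Thus $M_2>0$ for large $\ell_3$.

Finally, suppose the $u_j$ take two values. Then each $y_j$ is a convex combination of securities 1 and 2, or of securities 2 and 3, so $\Omega_j=\Lambda_H$. If $\phi_i\ge\max_j\eta_{ji}$, a dollar sold short has marginal value $-\gamma_j+\eta_{ji}-\phi_i\le\gamma_j$. Hence (2) holds on all of (5). □

Theorems 2 and 3 give an exact threshold. Among economies in which everyone has access to $\Lambda_H$, the market is never dominated by a fully invested long-only portfolio if and only if $\tau_{\max}\le H\bar\tau$.

## 6. Expected Returns and Betas

Let $V_i$ be the variance of security $i$, and let
$$\alpha_i=\mu_i-E_M-(\beta_i-1)V_M/\bar\tau$$
be its alpha. In a factor model, $C$ is a positive semidefinite systematic matrix plus a diagonal matrix of idiosyncratic variances $\omega_i$. Write $S_i$ for the systematic variance of security $i$.

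**Theorem 4.** *Suppose every $\Omega_j$ contains $\Lambda_H$, with $H\ge1$. In any equilibrium with $M\ge0$, $\sum M_i=1$, and $V_M>0$,*
$$\alpha_i\le\frac\Delta4\min\{V_i,\ u_+V_M\}\quad\text{for every }i. \tag{15}$$
*For any factor model of $C$,*
$$\sum_iM_i|\alpha_i|\le\frac\Delta2\min\Big\{u_+V_M,\ \sum_iM_iS_i+\max_iM_i\omega_i\Big\}. \tag{16}$$
*If the $u_j$ take two values, some such equilibrium has a security with $\alpha_i=u_+\Delta V_M/4$.*

**Proof.** The bound $\alpha_i\le\Delta V_i/4$ is (12). For the other bound in (15), put
$$\nu_j=\max_ig_{ji}-g_j'M\ge0 .$$
Investor $j$ may put $t_j$ into any single security. So (2) gives $t_j\max_ig_{ji}\le g_j'x_j-f_j$. Apply (7) with $z_j=t_jM$, and note that $\alpha(M)=0$. With (3), (8), and (11), we obtain
$$\sum_jq_j\nu_j\le\sum_jw_j\,g_j'(x_j-t_jM)\le\Delta V_M/4 .$$
Now $\sum q_ju_jg_j=\mu-CM/\bar\tau$, and therefore
$$\alpha_i=\sum_jq_ju_j(g_{ji}-g_j'M)\le u_+\sum_jq_j\nu_j .$$
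This proves (15).

Let $\pi$ be the market weight of the securities with $\alpha_i>0$. Since $\sum M_i\alpha_i=0$, (16) is trivial if $\pi=0$. Otherwise let $z$ hold those securities with weights $M_i/\pi$. Then $\sum M_i|\alpha_i|=2\pi\alpha(z)$, and (15) gives the first bound in (16). The second follows from (12), because convexity of the systematic variance gives
$$\pi V_z\le\pi\sum_iz_iS_i+\pi\sum_iz_i^2\omega_i\le\sum_iM_iS_i+\max_iM_i\omega_i .$$

For the last assertion, take two perfectly correlated securities with standard deviations $s_\pm=\sigma_M(1+u_\pm)/2$. Give them expected excess returns $ps_\pm$, where $p=s_-/(\bar\tau u_-)$. Let every $\Omega_j=\Lambda_H$, and let an investor with $u_j=u_\pm$ put $t_j$ into the corresponding security.

Investors with $u_j=u_-$ have $g_j=0$. The others have $t_j=H$, and their $g_j$ is a positive multiple of $(s_-,s_+)$. So (2) holds for all. The market has standard deviation $\sigma_M$, and the riskier security has alpha
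$$(p-\sigma_M/\bar\tau)(s_+-\sigma_M)=\frac{V_M}{4\bar\tau}\,\frac{(1-u_-)(u_+-1)}{u_-}.$$
By (14), $\kappa-1=(1-u_-)(u_+-1)/(u_-u_+)$. This alpha therefore equals $u_+\Delta V_M/4$. □

Taking all $z_j=0$ in (6) shows that the intercept $E_M-V_M/\bar\tau$ is nonnegative. The line in Theorem 4 is thus no steeper than the classical one, as in Black (1972). Idiosyncratic risk enters the second bound in (16) only through $\max_iM_i\omega_i$, which is small when the market is well diversified and the $\omega_i$ are bounded.

## 7. Solution with Common Constraints

Now let all investors choose from the same nonempty compact convex set $K$ of portfolios, without fees. Theorem 3 used investor-specific sets when the $u_j$ took more than two values, so a smaller bound may be possible here.

In this section the population is a probability distribution of $\tau>0$, weighted by wealth. Averages over it are denoted by $\mathbb E$. Type $\tau$ holds an optimal portfolio $x(\tau)$, chosen measurably, and $M=\mathbb E\,x(\tau)$. Let $F$ be the distribution function of $\tau$, and let $T=1-F$, with $T(\infty)=0$.

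We assume that $\mathbb E\tau$ and $\mathbb E(1/\tau)$ are finite, and that $\log\tau$ has a log-concave density. Examples are the lognormal, the gamma with shape above one, and the uniform on a compact interval of positive numbers. A log-concave density has log-concave distribution and survival functions (Prékopa 1973, Bagnoli and Bergstrom 2005). Thus $\log F(v)$ and $\log T(v)$ are concave functions of $\log v$.

Define
$$U(b)=\mathbb E(\tau/b-1)^+=\int_1^\infty T(bs)\,ds,\qquad D(a)=\mathbb E(1-\tau/a)^+=\int_0^1F(as)\,ds,$$
$$R=\sup\{\,1+U(b)-D(a):\ 0<a\le b,\ \ U(b)/b\le D(a)/a\,\}. \tag{17}$$
Where positive, $U$ is strictly decreasing and takes every value in $(0,\infty)$. Where positive, $D$ is strictly increasing and takes every value in $(0,1)$.

The choice $a=b=\mathbb E\tau$ shows that $R\ge1$. Also, $U(b)\le\mathbb E\tau/b$ and $D(a)/a\le\mathbb E(1/\tau)/4$. Hence $U(b)^2\le\mathbb E\tau\,\mathbb E(1/\tau)/4$ in (17), and $R$ is finite.

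**Theorem 5.** *Under the assumptions of this section, every $z\in K$ with $E_z\ge E_M$ satisfies $\sigma_M\le R\sigma_z$. No smaller constant is valid, even for cash and two stocks with no borrowing or short sales.*

**Proof.** We first give the examples. We then reduce an arbitrary market to its efficient frontier, and straighten the frontier above and below the benchmark.

*Examples.* Take $(a,b)$ as in (17). Let two perfectly correlated stocks have standard deviations $1$ and $\ell>1$, and expected excess returns $1/a$ and $1/a+(\ell-1)/b$. Let $z$ be the first stock. Type $\tau$ chooses standard deviation $\tau/a$ if $\tau<a$, standard deviation $1$ if $a\le\tau\le b$, and $\min\{\tau/b,\ell\}$ otherwise. Hence
$$E_M-E_z\le U(b)/b-D(a)/a\le0 ,$$
and $\sigma_M\to1+U(b)-D(a)$ as $\ell\to\infty$.

*Reduction to the frontier.* For the upper bound, it suffices to show $\sigma_M\le R\bar s$ for each $\bar s>\sigma_z$. Dividing $\mu$ and $C$ by $\bar s^2$ changes no one's choice, so take $\bar s=1$. Let $s_0<1$ be the least standard deviation on $K$. For $s\ge s_0$, let
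$$\Phi(s)=\max\{E_x:x\in K,\ \sigma_x\le s\}.$$
This function is continuous, concave, nondecreasing, and eventually constant. Let $p=p(s)$ be its right derivative.

The standard deviation $\sigma(\tau)$ of $x(\tau)$ maximizes $\Phi(s)-s^2/(2\tau)$, and $E_{x(\tau)}=\Phi(\sigma(\tau))$. So, for $s>s_0$, we have $\sigma(\tau)>s$ exactly when $\tau>s/p(s)$. Put
$$U_0=\int_1^\infty T(s/p)\,ds,\qquad P=\int_1^\infty p\,T(s/p)\,ds,$$
$$D_0=\int_{s_0}^1F(s/p)\,ds,\qquad Q=\int_{s_0}^1p\,F(s/p)\,ds .$$
The triangle inequality and Fubini's theorem give
$$\sigma_M\le\mathbb E\sigma(\tau)=1+U_0-D_0,\qquad P-Q=E_M-\Phi(1)\le0 . \tag{18}$$
If $U_0=0$, then $\sigma_M\le1\le R$. Assume $U_0>0$. Then $Q\ge P>0$, and consequently
$$0<D_0<1,\qquad 0<p(1)<\infty,\qquad F(1/p(1))>0 .$$

*Above the benchmark.* Choose $b$ with $U(b)=U_0$. Because $p\le p(1)$ on $[1,\infty)$, we have $b\ge1/p(1)$. We claim that
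$$U(b)/b\le P. \tag{19}$$
Choose $s^*\ge1$ so that $bp>1$ on $[1,s^*)$ and $bp\le1$ on $(s^*,\infty)$. On either interval, $bs$ lies between $s/p(s)$ and $bs^*$.

If $T(bs^*)=0$, then $T(s/p)=0$ for $s>s^*$, and (19) is immediate. Otherwise $0<T(bs^*)<1$. Let $-k$ be the left derivative of $\log T$ with respect to $\log v$ at $v=bs^*$. Concavity and $T(0)=1$ give $0<k<\infty$. The function $v^kT(v)$ is nondecreasing up to $bs^*$ and nonincreasing afterward. Where $p>0$, it follows that
$$T(bs)\ge(bp)^{-k}\,T(s/p)\ge\big[1-k(bp-1)\big]T(s/p).$$
The outer inequality also holds where $p=0$. Integrating gives $U_0\ge U_0-k(bP-U_0)$, which is (19).

*Below the benchmark.* The function $F(v)/v$ tends to zero at infinity. It also tends to zero at the origin, because $\mathbb E(1/\tau)$ is finite. Let $m>0$ be a maximizer. By log-concavity, $F(v)/v$ is nondecreasing up to $m$ and nonincreasing afterward.

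Let $s_1$ be the supremum of those $s\in(s_0,1)$ with $s/p(s)<m$, or $s_0$ if there are none. Then $s_1>0$, because $s/p(s)\le s/p(1)$. Since $p$ is nonincreasing, $p\ge s_1/m$ on $(s_0,s_1)$ and $p\le s_1/m$ on $(s_1,1)$.

Replace $p$ on $(s_0,1)$ by $\tilde p=\max\{p,s_1/m\}$. Let $D_1$ and $Q_1$ be the new values of $D_0$ and $Q$. On $(s_1,1)$ we have $m\le s/\tilde p\le s/p$. Also, $pF(s/p)$ equals $sF(v)/v$ at $v=s/p$. Hence $D_1\le D_0$ and $Q_1\ge Q$. In particular, $0<D_1<1$.

Choose $a$ with $D(a)=D_1$. Since $\tilde p\ge p(1)$ and $\tilde p\ge s_1/m$, we have $a\le1/p(1)\le b$ and $a\le m/s_1$. We claim that
$$Q_1\le D(a)/a . \tag{20}$$
Choose $s_*\in[s_0,s_1]$ so that $a\tilde p>1$ on $(s_0,s_*)$ and $a\tilde p\le1$ on $(s_*,1)$. Then $as_*\le m$. On either interval, $as$ lies between $s/\tilde p(s)$ and $as_*$.

If $F(as_*)=0$, then $F(s/\tilde p)=0$ for $s<s_*$, and (20) is immediate. Otherwise let $k$ be the left derivative of $\log F$ with respect to $\log v$ at $v=as_*$. It is finite, and $k\ge1$ because $as_*\le m$. The function $v^{-k}F(v)$ is nondecreasing up to $as_*$ and nonincreasing afterward. Hence
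$$F(as)\ge(a\tilde p)^kF(s/\tilde p)\ge\big[1+k(a\tilde p-1)\big]F(s/\tilde p).$$
Integrating over $(s_0,1)$ gives $D(a)\ge D_1+k(aQ_1-D_1)$, which is (20).

By (18), (19), and (20),
$$U(b)/b\le P\le Q\le Q_1\le D(a)/a .$$
Thus $(a,b)$ is admissible in (17), and
$$\sigma_M\le1+U_0-D_0\le1+U(b)-D(a)\le R. \qquad\square$$

If $\log\tau$ is normal with unit variance, numerical evaluation of (17) gives $R\approx1.24$. For comparison, $(1+\sqrt\kappa)/2\approx1.32$ when $\kappa=\mathbb E\tau\,\mathbb E(1/\tau)$.

## 8. Example

Take five equally wealthy groups with risk aversions $1/\tau_j=1,2,4,8,16$, so that $\bar\tau=31/80$. Let the market's standard deviation be 16%. Table 1 evaluates the bounds for fully invested long-only benchmarks. The entries hold for any number of securities, any covariance matrix, and any convex short-sale terms.

**Table 1.** Bounds when every investor has access to $\Lambda_H$.

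| $H$ | $\kappa$ | Volatility ratio, Theorem 2(a) | Return shortfall, Theorem 2(b) | Upper bound on each $\alpha_i$, (15) |
|---|---|---|---|---|
| 1 | 2.4025 | 1.275 | 232 | 598 |
| 1.5 | 1.2317 | 1.055 | 38 | 66 |
| 2 | 1.0540 | 1.013 | 8.9 | 11.5 |
| 80/31 or more | 1 | 1 | 0 | 0 |

*Notes.* The last two columns are in basis points. Borrowing is at the cash rate.

For $H=2$, the leverages are $t=(2,\,1.6,\,0.8,\,0.4,\,0.2)$. A borrowing spread $\phi_0$ would add $0.32\phi_0$ to the bound on the return shortfall.

Only the first group is at the Reg T limit, so the $u_j$ take two values. Table 2 shows the equilibrium of Theorem 3 with $\sigma_z=\sigma_M$. The betas are those of the example in Jacobs et al. (2005).

**Table 2.** An equilibrium that attains the largest return shortfall for $H=2$.

| Security | Beta | Expected excess return (%) | Weights, first group | Weights, other groups | Market weight |
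|---|---|---|---|---|---|
| 1 | 0.80 | 5.919 | 0 | 15/31 | 45/155 |
| 2 | 1.00 | 7.399 | 13/31 | 16/31 | 74/155 |
| 3 | 1.25 | 8.865 | 18/31 | 0 | 36/155 |

*Notes.* Weights are per dollar invested in securities. There is no idiosyncratic risk.

The market's expected excess return is 7.310%. Security 2 has the same risk and earns 8.9 basis points more. No investor wishes to sell short under Reg T if short sales cost at least 0.39%. For this population, then, the worst case occurs with ordinary betas, returns, and short-sale costs.

## 9. Summary

With realistic short positions, the equalities of the CAPM give way to inequality (6). When only part of each investor's opportunity set is known, that inequality is all the model implies.

For a benchmark that investors can lever at the cash rate up to given limits, the worst possible inefficiency of the market is governed by one number, $\kappa$. Large departures are possible, as Markowitz showed, but they require risk tolerances that are widely spread relative to the permitted leverage. Otherwise the departures are small, as Sharpe suggested.

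The bounds of Theorem 2 are attained for every finite population and common leverage limit, if constraints may otherwise differ among investors. They are attained under the common set $\Lambda_H$ when the $u_j$ take two values. Theorem 5 gives the exact bound against a common constraint set in the log-concave case. We have not determined the exact worst case when everyone may sell short under Reg T at no cost. The upper bounds apply there, but they may not be attained.

## Endnotes

1. The upper bounds in Theorems 1, 2, and 4 use only (2). They therefore hold for any differentiable utility $W_j(E,V)$ of net mean and variance with $\partial W_j/\partial E>0>\partial W_j/\partial V$. One takes $\tau_j=-(\partial W_j/\partial E)/(2\,\partial W_j/\partial V)$ at the chosen portfolio.

2. Theorem 1 also accommodates disagreement about means, as in Lintner (1969). Let investor $j$ expect $\mu+C\delta_j$, where $\sum w_j\tau_j\delta_j=0$. Up to a constant, the objective is (1) evaluated at $x-\tau_j\delta_j$. These shifts cancel in the aggregate. So Theorem 1 holds with $z_j-r_jz-\tau_j\delta_j$ in place of $z_j-r_jz$.

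3. When the $u_j$ take two values, a small idiosyncratic variance can be added to each security without changing the holdings. Reset $\mu_1$ and $\mu_2$ so that $g_{j1}=g_{j2}=0$ for $u_j=u_-$. Reset $\mu_3$ so that $g_{j3}=g_{j2}$ for $u_j=u_+$. The remaining conditions for optimality on $\Lambda_H$ are strict inequalities, and they persist. Thus the bounds are also approached with nonsingular $C$.

## References

Bagnoli, M., T. Bergstrom. 2005. Log-concave probability and its applications. *Econom. Theory* **26** 445–469.

Black, F. 1972. Capital market equilibrium with restricted borrowing. *J. Bus.* **45** 444–455.

Brown, D. J., R. L. Matzkin. 1996. Testable restrictions on the equilibrium manifold. *Econometrica* **64** 1249–1262.

Correa, J. R., A. S. Schulz, N. E. Stier-Moses. 2008. A geometric approach to the price of anarchy in nonatomic congestion games. *Games Econom. Behav.* **64** 457–469.

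Frazzini, A., L. H. Pedersen. 2014. Betting against beta. *J. Financial Econom.* **111** 1–25.

Gârleanu, N., L. H. Pedersen. 2011. Margin-based asset pricing and deviations from the law of one price. *Rev. Financial Stud.* **24** 1980–2022.

Jacobs, B. I., K. N. Levy, H. M. Markowitz. 2005. Portfolio optimization with factors, scenarios, and realistic short positions. *Oper. Res.* **53** 586–599.

Jarrow, R. A., M. Larsson. 2014. Informational efficiency under short sale constraints. arXiv:1401.1851.

Lintner, J. 1965. The valuation of risk assets and the selection of risky investments in stock portfolios and capital budgets. *Rev. Econom. Statist.* **47** 13–37.

Lintner, J. 1969. The aggregation of investor's diverse judgments and preferences in purely competitive security markets. *J. Financial Quant. Anal.* **4** 347–400.

Markowitz, H. M. 1987. *Mean-Variance Analysis in Portfolio Choice and Capital Markets*. Basil Blackwell, Cambridge, MA.

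Markowitz, H. M. 2005. Market efficiency: A theoretical distinction and so what? *Financial Analysts J.* **61**(5) 17–30.

Prékopa, A. 1973. On logarithmic concave measures and functions. *Acta Sci. Math. (Szeged)* **34** 335–343.

Ross, S. A. 1977. The capital asset pricing model (CAPM), short-sale restrictions and related issues. *J. Finance* **32** 177–183.

Schmelzer, T. 2026. cvxcla: An operator-based critical line algorithm for the exact mean-variance frontier. arXiv:2612.22982.

Sharpe, W. F. 1964. Capital asset prices: A theory of market equilibrium under conditions of risk. *J. Finance* **19** 425–442.

Sharpe, W. F. 1991. Capital asset prices with and without negative holdings. *J. Finance* **46** 489–509.

Wilson, R. B. 1993. *Nonlinear Pricing*. Oxford University Press, New York.
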